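# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE FREES ESTIMATOR OF THE DENSITY OF A SUM OF TWO SQUARES

Claude

*Autonomous unpublished manuscript*

Frees introduced a local U-statistic that estimates, in particular, the density of a sum of two squared observations. Schick and Wefelmeyer proved that its error at a fixed positive point, multiplied by $\sqrt{n/\log n}$, is asymptotically normal. They assumed that the absolute value of an observation has a density of bounded variation, that the kernel is a bounded density on $[0,1]$ or $[-1,0]$, and that the bandwidth $b$ is of order $\sqrt{\log n}/n$.

We give a short proof of this theorem. The central limit theorem is applied directly to the Hoeffding projection, whose variance is found by a logarithmic substitution and bounded convergence. The proof covers bounded, possibly signed, kernels supported in $[-1,1]$, and all bandwidths with $nb\log n\to\infty$ and $nb/\log n\to0$. The same estimates give their root-$n$ theorem for points where the density of a squared observation vanishes at a Hölder rate.

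*AMS 2000 subject classifications:* Primary 62G07; secondary 62G20.

*Keywords and phrases:* local U-statistic, Hoeffding projection, logarithmic variance.

**1. Introduction.** Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the real line, and put $Y_j=X_j^2$. Denote the densities of $|X_1|$ and $Y_1$ by $h$ and $g$. Thus $g(y)=h(\sqrt y)/(2\sqrt y)$ for $y>0$, and $g(y)=0$ otherwise. The sum $Y_1+Y_2$ has density $p=g*g$. Following Frees (1994), one estimates $p(z)$ by

$$\hat p(z)=\binom n2^{-1}\sum_{1\le i<j\le n}k_b(z-Y_i-Y_j),$$

where $k$ is a kernel, $b$ is a bandwidth and $k_b(x)=k(x/b)/b$.

Estimators of this type often converge at the parametric rate; see Frees (1994), Saavedra and Cao (2000), Schick and Wefelmeyer (2004, 2007) and Giné and Mason (2007). Sums of two squares are an exception, because $g$ is not square-integrable when $h(0+)>0$. Schick and Wefelmeyer (2009a), cited below as SW, proved the following as their Theorem 1. Let $z>0$, let $h$ have bounded variation with $h(0+)>0$, let $k$ be a bounded density with support $[0,1]$ or $[-1,0]$, and let $b$ be of order $\sqrt{\log n}/n$. Then

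$$\sqrt{n/\log n}\,\big(\hat p(z)-p(z)\big)\Rightarrow N(0,\sigma^2),\qquad \sigma^2=h^2(0+)g(z-). \tag{1.1}$$

Other exponents and efficiency are the subjects of Schick and Wefelmeyer (2009b, 2012), whose proofs we have not seen. The only proof of (1.1) known to us is that of SW, and our comparisons refer to it.

The linear term in the Hoeffding decomposition of $\hat p(z)$ is twice a centered average of the variables $g_b(z-Y_j)$, where $g_b=g*k_b$. In the root-$n$ theory one next replaces $g_b$ by $g$. SW adapt this step by replacing $g_b$ with $g\mathbf 1_{(rb,\infty)}$, where $r$ is of order $\log n$. Justifying the replacement is the main labor in their proof. It takes two remainder terms, the estimates (3.13)–(3.19) of their paper, and a second use of bounded variation.

We omit this step, because $g_b$ is itself easy to handle. It is bounded by a constant times $\max(t,b)^{-1/2}$, and $\sqrt t\,g_b(t)$ tends to $h(0+)/2$ as $t$ and $b/t$ tend to zero. After the substitution $t=(z/2)b^v$, these two facts are the hypotheses of the bounded convergence theorem, which gives

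$$E[g_b^2(z-Y_1)]\big/\log(1/b)\to\sigma^2/4 .$$

The first fact also gives the Lindeberg condition. The argument needs no truncation level and no distinction between kernel supports.

Bounded variation is then needed only for the bias. Near $z$, we write $p$ as a convolution in which one factor has bounded variation, and a single inequality replaces Lemmas 1 to 3 of SW.

We obtain Theorems 1 to 3 of SW, for larger classes of kernels and, in the first two, of bandwidths. Their Proposition 3, on random bandwidths, is not treated here.

Several ingredients are borrowed. The decomposition is due to Hoeffding (1948), and our bound on its degenerate part is the usual one, used also by SW. Central limit theorems for U-statistics with kernels depending on $n$ are classical; see Jammalamadaka and Janson (1986). The logarithmic substitution is a familiar device for integrals against $dt/t$. The $L_1$ bound for translates of a function of bounded variation is standard and appears in Schick and Wefelmeyer (2007). The cut at a level $\eta$ in the proof of Lemma 1, and the exponent in its part (b), come from the proof of Lemma 2 of SW. No result of SW is assumed.

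Section 2 states the results and deduces the theorems from one lemma and two propositions. These are proved in Section 3.

**2. Results.** Fix $z>0$. We write $\|\cdot\|$ for the sup-norm and regard $N(0,0)$ as the point mass at zero. The density $h$ is bounded throughout, so that

$$g(y)\le\frac{\|h\|}{2\sqrt y},\qquad p(y)\le\frac{\|h\|^2}{4}\int_0^y\frac{dx}{\sqrt{x(y-x)}}=\frac{\pi\|h\|^2}{4},\qquad y>0. \tag{2.1}$$

If $h$ has bounded variation, then it is bounded and the limits $h(0+)$ and $g(z-)$ exist. We use the following conditions on the kernel and the bandwidth.

(K) *The function $k$ is bounded and measurable, vanishes outside $[-1,1]$, and integrates to one.*

(B) *As $n\to\infty$, we have $b\to0$ and $nb\log(1/b)\to\infty$.*

Condition (K) includes all the kernels in the theorems of SW. The estimator has mean $p*k_b(z)$, and its bias is

$$p*k_b(z)-p(z)=\int_{-1}^1\big(p(z-bu)-p(z)\big)k(u)\,du. \tag{2.2}$$

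The next two conditions are needed only for the parametric rate. They are the conditions of the same names in SW, written in terms of $g$.

(H–) *For some positive $B,\beta,\delta$, we have $g(z-t)\le Bt^\beta$ whenever $0<t<\delta$.*

(H) *For some positive $B,\beta,\delta$, we have $g(z-t)\le B|t|^\beta$ whenever $|t|<\delta$.*

LEMMA 1. *Let $h$ have bounded variation.*

*(a) As $s\to0$, we have $p(z-s)-p(z)=O(|s|^{1/2})$.*

*(b) The exponent $1/2$ can be raised to $\alpha=(2\beta+1)/(2\beta+2)$ for $s\downarrow0$ under (H–), and for $s\to0$ under (H).*

The random part of the error is described by the following proposition.

PROPOSITION 1. *Let $h$ be bounded, let the limits $h(0+)$ and $g(z-)$ exist, and assume (K) and (B). Then*

$$\sqrt{n/\log(1/b)}\,\big(\hat p(z)-p*k_b(z)\big)\Rightarrow N\big(0,h^2(0+)g(z-)\big).$$

If also $\log(1/b)/\log n\to\gamma>0$, the normalization $\sqrt{n/\log n}$ therefore gives the variance $\gamma\sigma^2$, as in Proposition 1 of SW. Their linear expansion is recovered in Remark 1 below.

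Now let $h$ have bounded variation, and suppose that $nb\log n\to\infty$ and $nb/\log n\to0$. Then $b$ eventually lies between $1/(n\log n)$ and $(\log n)/n$. Hence $\log(1/b)/\log n\to1$, and (B) holds. By (2.2) and Lemma 1(a), the bias is $O(\sqrt b)=o(\sqrt{\log n/n})$. Proposition 1 thus yields the main theorem, which contains (1.1).

THEOREM 1. *Let $h$ have bounded variation, assume (K), and let $nb\log n\to\infty$ and $nb/\log n\to0$. Then*

$$\sqrt{n/\log n}\,\big(\hat p(z)-p(z)\big)\Rightarrow N\big(0,h^2(0+)g(z-)\big).$$

We turn to the parametric rate. For a function $\psi$, put

$$A(\psi)=\frac1n\sum_{j=1}^n\big(\psi(z-Y_j)-E[\psi(z-Y_j)]\big).$$

PROPOSITION 2. *Let $h$ have bounded variation, assume (K), and let $b\to0$ and $nb\to\infty$. Suppose either that (H) holds, or that (H–) holds and $k$ vanishes on $(-\infty,0)$. Then $\tau^2=4\operatorname{Var}g(z-Y_1)$ is finite, and*

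$$\sqrt n\,\big(\hat p(z)-p*k_b(z)\big)=2\sqrt n\,A(g)+o_p(1)\Rightarrow N(0,\tau^2).$$

In both cases of Proposition 2, relation (2.2) and Lemma 1(b) show that the bias is $O(b^\alpha)$ with $\alpha>1/2$. This is $o(n^{-1/2})$ when $nb=O(\log n)$, which proves the next theorem.

THEOREM 2. *Under the assumptions of Proposition 2, if $nb=O(\log n)$, then $\sqrt n(\hat p(z)-p(z))\Rightarrow N(0,\tau^2)$.*

Finally, if $p$ is twice differentiable at $z$ and $\int uk(u)\,du=0$, then Taylor's formula in (2.2) gives a bias of $O(b^2)$. For $b$ of order $(n\log n)^{-1/4}$ this is $o(n^{-1/2})$, and $\log(1/b)/\log n\to1/4$. The two propositions then give the following.

THEOREM 3. *Let $h$ have bounded variation, and let $p$ be twice differentiable at $z$. Assume (K) and $\int uk(u)\,du=0$, and let $b$ be of order $(n\log n)^{-1/4}$. Then $\sqrt{n/\log n}(\hat p(z)-p(z))\Rightarrow N(0,\sigma^2/4)$. If (H) holds as well, then $\sqrt n(\hat p(z)-p(z))\Rightarrow N(0,\tau^2)$.*

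**3. Proofs.** Theorem 1 depends only on Lemma 1(a) and Proposition 1. We use the Lindeberg theorem in the following form (Billingsley, 1995, Theorem 27.2). For each $n$, take a sum of independent centered variables bounded in absolute value by a constant $\varepsilon_n$. If $\varepsilon_n\to0$ and the variance of the sum tends to $\sigma^2$, then the sum converges in distribution to $N(0,\sigma^2)$. For $\sigma=0$ this is Chebyshev's inequality.

PROOF OF LEMMA 1. Put $g_1=g\mathbf 1_{(z/3,\infty)}$ and $g_0=g-g_1$. Since $g_0*g_0$ vanishes on $(2z/3,\infty)$, on that interval we have

$$p=g*g-g_0*g_0=g_1*(g+g_0).$$

The function $g_1$ has bounded variation, because $h(\sqrt y)$ and $1/(2\sqrt y)$ have bounded variation on $(z/3,\infty)$. If $V(x)$ is the variation of $g_1$ on $(-\infty,x]$, then

$$\int|g_1(x-s)-g_1(x)|\,dx\le\int|V(x-s)-V(x)|\,dx=|s|V(\infty).$$

Let $0<|s|<z/3$ and $\eta>0$. Using (2.1) and cutting the integral at $\eta$, we get

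$$\begin{aligned}|p(z-s)-p(z)|&\le\|h\|\int_0^\infty|g_1(z-s-y)-g_1(z-y)|\,\frac{dy}{\sqrt y}\\&\le\|h\|\Big(2D\sqrt\eta+V(\infty)\frac{|s|}{\sqrt\eta}\Big),\end{aligned} \tag{3.1}$$

where $D=\sup_{0<y<\eta}|g_1(z-s-y)-g_1(z-y)|$. Since $D\le\|g_1\|$, the choice $\eta=|s|$ proves (a).

For (b), let $|s|<1$ and take $\eta=|s|^{1/(1+\beta)}\ge|s|$. For $0<y<\eta$, the numbers $y$ and $s+y$ lie in $(-2\eta,2\eta)$, and both are positive if $s>0$. So $D=O(\eta^\beta)$ in either case of (b). Both terms in (3.1) are then $O(\eta^{\beta+1/2})=O(|s|^\alpha)$. □

PROOF OF PROPOSITION 1. Put $L=\log(1/b)$ and $a=z/2$, and assume $b<1$.

*A bound on $g_b$.* The function $g_b=g*k_b$ vanishes for $t\le-b$. For $t>-b$, (2.1) gives

$$|g_b(t)|\le\frac{\|k\|}{b}\int_{t-b}^{t+b}g(y)\,dy\le\frac{\|k\|\|h\|}{b}\Big(\sqrt{t+b}-\sqrt{(t-b)^+}\Big).$$

The last difference is at most $\sqrt{2b}$ if $t\le b$, and at most $2b/\sqrt t$ if $t>b$. With $C=2\|k\|\|h\|$, it follows that

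$$|g_b(t)|\le\frac{C}{\sqrt{\max(t,b)}}\,\mathbf 1[t>-b]. \tag{3.2}$$

*The second moment.* We have

$$E[g_b^2(z-Y_1)]=\int_{-b}^z g_b^2(t)g(z-t)\,dt,$$

and $g(z-t)\le\|h\|/(2\sqrt a)$ for $t\le a$. The interval $(-b,ab)$ contributes $O(1)$, since its length is $O(b)$ and $g_b^2\le C^2/b$. The interval $(a,z)$ contributes at most $C^2/a$, since $g$ is a density. On $(ab,a)$ substitute $t=t_v=ab^v$, so that $dt=-Lt\,dv$. This yields

$$\frac1L\,E[g_b^2(z-Y_1)]=\int_0^1 t_v\,g_b^2(t_v)\,g(z-t_v)\,dv+O(1/L). \tag{3.3}$$

By (3.2), the integrand is at most $C^2\|h\|/(2\sqrt a)$. For fixed $v\in(0,1)$, both $t_v$ and $b/t_v$ tend to zero. Therefore $g(z-t_v)\to g(z-)$. Also $t_v>b$ eventually, and then

$$\sqrt{t_v}\,g_b(t_v)=\int_{-1}^1\frac{h(\sqrt{t_v-bu})}{2\sqrt{1-bu/t_v}}\,k(u)\,du\to\frac{h(0+)}2,$$

because the fraction converges uniformly in $u$. Bounded convergence in (3.3) gives

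$$E[g_b^2(z-Y_1)]/L\to\sigma^2/4. \tag{3.4}$$

*The limit law.* Write $\mu=p*k_b(z)=E[g_b(z-Y_1)]$, and let $U$ be the average over $i<j$ of

$$\xi_{ij}=k_b(z-Y_i-Y_j)-g_b(z-Y_i)-g_b(z-Y_j)+\mu .$$

Then $\hat p(z)-\mu=2A(g_b)+U$. Each $\xi_{ij}$ has conditional mean zero given $Y_i$, and also given $Y_j$. So the $\xi_{ij}$ are uncorrelated, and $E[\xi_{12}^2]=E[\xi_{12}k_b(z-Y_1-Y_2)]$. By the Cauchy–Schwarz inequality and (2.1),

$$E[U^2]\le\binom n2^{-1}E[k_b^2(z-Y_1-Y_2)]\le\binom n2^{-1}\frac{2\|p\|\|k\|^2}{b}=O\Big(\frac1{n^2b}\Big). \tag{3.5}$$

Hence $\sqrt{n/L}\,U=o_p(1)$ by (B).

The variable $2\sqrt{n/L}\,A(g_b)$ is a sum of $n$ independent centered terms. By (3.2) they are bounded by $4C/\sqrt{nbL}$, which tends to zero by (B). Since $|\mu|\le2\|p\|\|k\|$, (3.4) shows that the variance of the sum tends to $\sigma^2$. The Lindeberg theorem completes the proof. □

REMARK 1. The truncated expansion (2.3) of SW follows from the same calculation. Under the assumptions of Proposition 1, let $r=r_n\ge1$ satisfy $\log r=o(L)$. This covers $r$ of order $\log n$ when $L/\log n\to\gamma>0$. The function $\psi_b=g_b-g\mathbf 1_{(rb,\infty)}$ obeys (3.2) with a larger constant, so (3.3) holds for it. For fixed $v\in(0,1)$ we eventually have $t_v>rb$, and so

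$$\sqrt{t_v}\,\psi_b(t_v)\to h(0+)/2-h(0+)/2=0.$$

Bounded convergence gives $nE[A^2(\psi_b)]\le E[\psi_b^2(z-Y_1)]=o(L)$. Together with (3.5), this shows that

$$\hat p(z)-p*k_b(z)=2A(g\mathbf 1_{(rb,\infty)})+o_p\big(\sqrt{L/n}\big).$$

PROOF OF PROPOSITION 2. The decomposition $\hat p(z)-\mu=2A(g_b)+U$ and the bounds (3.2) and (3.5) remain valid. In particular $\sqrt n\,U=o_p(1)$, because $nb\to\infty$.

Let $S=\mathbb R$ in the first case of the proposition and $S=(0,\infty)$ in the second. Both $g_b$ and $g$ vanish outside $S$. By (2.1) and (3.2), their squares are bounded by a fixed multiple of $1/|t|$. Condition (H), respectively (H–), gives

$$\int_S\frac{g(z-t)}{|t|}\,dt<\infty .$$

Thus $E[g^2(z-Y_1)]$ is finite. Moreover, $g_b(t)\to g(t)$ at every continuity point of $g$, hence for all but countably many $t$. By dominated convergence,

$$nE[A^2(g_b-g)]\le\int_S\big(g_b(t)-g(t)\big)^2g(z-t)\,dt\to0 .$$

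This proves the expansion, and the classical central limit theorem applied to $A(g)$ gives the limit law. □
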